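\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title[Random measurements and maximal incompatibility]{Random projective measurements are asymptotically maximally incompatible for the generalized robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how incompatible $g$ quantum measurements with $k$ outcomes can be, and whether random measurements reach this limit. As $g$ and $k$ tend to infinity at arbitrary relative rates, we show that the smallest generalized incompatibility robustness, over all finite dimensions, is $1/g+1/k+(2+o(1))/\sqrt{gk}$. Independent Haar-random projective measurements with effects of equal rank attain this value with high probability in dimension $d\gg(g+k)\log k$. The main point is the lower bound, an analogue of the Alon--Boppana theorem, which we prove by studying the resolvent of an arbitrary incompatibility witness. The method also gives two exact results predicted by Designolle and Farkas: a Laguerre-root bound for sums of effects of projective measurements of any rank, and the minimal robustness of three measurements whenever a real Hadamard matrix of order $k$ exists. Finally, for white noise, we determine the minimal compatibility degree up to absolute constants whenever $2\le k\le e^{cd}$.
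\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

\subsection{Introduction}
Quantum measurements are incompatible when they are not the marginals of a single measurement. Incompatibility is needed for steering and for Bell nonlocality, and it disappears under enough noise \cite{HMZ16}. A basic problem is therefore to find the measurements that tolerate the most noise.

Bluhm, Lancien and Nechita \cite{BLN25} proposed that random measurements come close to doing so. For white noise and many measurements, they showed in suitable regimes that random dichotomic measurements are optimal up to a constant factor, and that random bases are optimal among bases up to a logarithmic factor. Their upper bounds come from incompatibility witnesses. To decide whether random measurements are really optimal, one also needs a sharp lower bound that holds for \emph{all} measurements. With the number of outcomes fixed and the dimension free, such bounds were known for dichotomic measurements \cite{BN18} and, for the generalized robustness, for pairs \cite{DFK19,TFR21}. Beyond these cases, the best bounds come from Designolle's sum-of-squares joint measurements \cite{Des26}. Designolle and Farkas \cite{DF26} explored this hierarchy numerically and conjectured its limit.

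Here we prove a lower bound that random measurements match when there are many measurements and many outcomes. The situation is like that of regular graphs, where the Alon--Boppana theorem \cite{Nil91} shows that no large graph expands appreciably better than a random one.

\subsection{Main results}
We mostly use the \emph{generalized robustness} $\eta(E)$ of a set of measurements $E$ (Definition \ref{def:eta}). It is the largest weight that $E$ can have in a compatible mixture with arbitrary other measurements, so smaller values mean more incompatibility. Its inverse is the largest advantage that $E$ offers over compatible measurements in state discrimination \cite{SSC19}. Let $\chi(g,k)$ be the infimum of $\eta(E)$ over all sets of $g$ measurements with $k$ outcomes, in all finite dimensions. Our main result combines Theorem \ref{th:main} and Corollary \ref{cor:sharp}.

\begin{theorem*}
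As $\min(g,k)\to\infty$,
\begin{equation}\label{eq:headline}
\chi(g,k)=\frac1g+\frac1k+\frac{2+o(1)}{\sqrt{gk}}.
\end{equation}
If moreover $k$ divides $d$ and $d/((g+k)\log k)\to\infty$, then, with probability tending to one, the same expansion holds for the generalized robustness of $g$ independent Haar-random projective measurements on $\C^d$ with $k$ effects of equal rank.
\end{theorem*}

The best previous lower bound for large $g$ and $k$ was \cite[Eq.~(35)]{Des26}
\begin{equation}\label{eq:des}
\chi(g,k)\ge\frac{g+k-2+\sqrt{(g-1)(k-1)+1}}{gk},
\end{equation}
which has $1$ in place of $2$ in Eq.~\eqref{eq:headline}. It left open whether structured measurements can beat random ones by a constant factor. Our lower bound also holds when $k$ bounds the dimension instead of the number of outcomes.

The method gives two exact statements as well. Let $\lambda_{g,k}$ be the largest zero of the Laguerre-type polynomial $(1-k^{-1}\partial_z)^gz^k$. The following restates Theorems \ref{th:laguerre} and \ref{th:triples}.

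\begin{theorem*}
Let $k\ge2$. Any $g$ projective measurements with $k$ outcomes, of any ranks, satisfy
\[\max_{f:[g]\to[k]}\Big\|\sum_{x}P_{f(x)|x}\Big\|_\infty\ge\lambda_{g,k}.\]
Moreover $\chi(3,k)\ge\lambda_{3,k}/3$, with equality whenever a real Hadamard matrix of order $k$ exists.
\end{theorem*}

Both statements were left open in \cite{DF26}. Finally, we return to the quantity studied in \cite{BLN25}, the minimal compatibility degree $\tau(d,g,(k,\ldots,k))$ under white noise. The following is Theorem \ref{th:white}.

\begin{theorem*}
There is an absolute constant $c>0$ such that, uniformly in $d$, $g$ and $2\le k\le e^{cd}$,
\[\tau(d,g,(k,\ldots,k))=\Theta\left(\frac1g+\frac1{\sqrt{gk}}+\frac1k\sqrt{\frac{\log k}{d}}\right).\]
\end{theorem*}

This order is attained by dichotomic measurements padded with zero effects. Padding does not change the generalized robustness, which is one reason to prefer it when the number of outcomes varies.

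\subsection{Organization of the paper}
Section \ref{sec:prelim} introduces witnesses and their harmonic means. Section \ref{sec:exact} proves the two exact statements. Section \ref{sec:main} proves the universal lower bound, and Section \ref{sec:random} the matching bound for random measurements. Section \ref{sec:white} treats white noise, and Section \ref{sec:outlook} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$. The operator and Hilbert--Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. For a Hermitian matrix, $Y>0$ means that $Y$ is positive definite. All Hilbert spaces are finite-dimensional and all outcome sets are finite.

\subsection{Measurement incompatibility}
A POVM is a family of positive semidefinite matrices, its effects, that sum to $I$. It is a PVM if the effects are projections. Let $E=(E_{i|x})$ be a set of POVMs indexed by $x\in[g]$. A joint measurement is a POVM $(J_f)$ indexed by the functions $f$ that choose one outcome $f(x)$ for each $x$. Its marginals are $J_{i|x}=\sum_{f:f(x)=i}J_f$. The set $E$ is compatible if it consists of the marginals of a joint measurement.

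\begin{definition}\label{def:eta}
The \emph{generalized robustness} $\eta(E)$ is the largest $t$ for which some joint measurement satisfies $J_{i|x}\ge tE_{i|x}$ for all $i,x$. If each POVM has $k$ outcomes, the \emph{compatibility degree} $\tau(E)$ is the largest $t\in[0,1]$ for which the POVMs $tE_{i|x}+(1-t)I/k$ are compatible. Its minimum over all such $E$ on $\C^d$ is $\tau(d,g,(k,\ldots,k))$.
\end{definition}

\subsection{Incompatibility witnesses}
By a \emph{witness} we mean matrices $W_{i|x}\ge0$ and $Z$ such that $Z>\sum_xW_{f(x)|x}$ for every $f$. Given $E$ and a witness, we write
\[z=\Tr Z,\qquad q_x=\sum_i\Tr(W_{i|x}E_{i|x}).\]
The following duality is standard \cite{DFK19}.

\begin{lemma}\label{lem:dual}
The robustness $\eta(E)$ is the infimum of $z/\sum_xq_x$ over all witnesses with $\sum_xq_x>0$.
\end{lemma}
\begin{proof}
By separation of convex sets, $\eta(E)\ge t$ if and only if $\max_J\sum_f\Tr(J_f\sum_xW_{f(x)|x})\ge t\sum_xq_x$ for all $W_{i|x}\ge0$. By semidefinite duality, this maximum is the infimum of $\Tr Z$ over the admissible $Z$.
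\end{proof}

We will choose $f$ at random. Suppose that there are probability vectors $(p_{i|x})_i$ with positive entries such that $E_{i|x}\le kp_{i|x}I$. For POVMs with $k$ outcomes we take $p_{i|x}=1/k$. If we only know that $\sum_i\|E_{i|x}\|_\infty\le k$, we discard the zero effects and take $p_{i|x}$ proportional to $\|E_{i|x}\|_\infty$. Draw the $f(x)$ independently from these distributions, and set
\[W_x=W_{f(x)|x},\qquad Q_x=\frac{E_{f(x)|x}}{kp_{f(x)|x}}.\]
Then
\begin{equation}\label{eq:Q}
0\le Q_x\le I,\qquad \E Q_x=I/k,\qquad q_x=k\,\E\Tr(W_xQ_x).
\end{equation}

\subsection{Harmonic means}
The harmonic mean of a random matrix $R>0$ is $H(R)=(\E R^{-1})^{-1}$. It is monotone in $R$. For $A\subseteq[g]$, put
\[R_A=Z-\sum_{x\in A}W_x,\qquad N_A=H(R_A),\qquad \mu_A=\Tr N_A.\]
Thus $N_A$ decreases as $A$ grows, and $\mu_A\le z$. The first part of the next lemma is the variational principle for parallel sums (see \cite{AD69}).

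\begin{lemma}\label{lem:harm}
Let $R>0$ be a random matrix taking finitely many values.
\begin{enumerate}
\item[(a)] If $Y$ is a random matrix with $\E Y=I$, then $H(R)\le\E[Y^*RY]$. Equality holds for $Y=R^{-1}H(R)$.
\item[(b)] For every Hermitian $X$, we have $\Tr(RXR^{-1}X)\ge\Tr X^2$.
\item[(c)] For $x\in A$, we have $N_{A\setminus x}>W_x$, hence $\mu_{A\setminus x}>q_x$, and
\[\E\big[R_A^{-1}\mid f(x)\big]\ge(N_{A\setminus x}-W_x)^{-1}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
With $Y_0=R^{-1}H(R)$, we have $\E[Y^*RY]-H(R)=\E[(Y-Y_0)^*R(Y-Y_0)]$. This proves (a). In an eigenbasis of $R$, the left side of (b) is $\frac12\sum_{j,l}|X_{jl}|^2(r_j/r_l+r_l/r_j)$, which proves (b).

If $W\ge0$ is deterministic and $\E Y=I$, then $\E[Y^*WY]\ge W$. So (a) gives $H(R+W)\ge H(R)+W$. Apply this to $R_{A\setminus x}=R_A+W_x$ conditionally on $f(x)$. The conditioning does not change the law of $R_{A\setminus x}$, and (c) follows.
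\end{proof}

\subsubsection*{Proof strategy}
We do not construct a joint measurement explicitly. Instead, we test each witness against its own resolvent, normalized to have mean $I$. Parts (b) and (c) then bound $z$ from below by $\mu_A$ plus one term for each measurement. This resembles the leave-one-out derivation of the Marchenko--Pastur law, with convexity taking the place of concentration. The main difficulty is that $N_A$ and $N_{A\setminus x}$ are not scalar, do not commute, and need not be close in operator norm.

\section{Exact bounds for colinear witnesses and for three measurements}\label{sec:exact}

In this section $k\ge2$, $f$ is uniform, and $p_n(s)=(1-k^{-1}\partial_s)^ns^k$.

\subsection{Colinear witnesses}
For a set $P$ of PVMs, let $\Lambda(P)=\max_f\|\sum_xP_{f(x)|x}\|_\infty$. Taking $W=P$ and $Z$ scalar in Lemma \ref{lem:dual} gives the bound used in \cite{DFK19,BLN25}:
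\begin{equation}\label{eq:colinear}
\eta(P)\le\Lambda(P)/g.
\end{equation}

\begin{theorem}\label{th:laguerre}
Every set $P$ of $g$ PVMs with $k$ outcomes satisfies $\Lambda(P)\ge\lambda_{g,k}$.
\end{theorem}
\begin{proof}
Let $s>\Lambda(P)$, and take $W=P$ and $Z=sI$ on $\C^d$. Put $m_A=d^{-1}\Tr N_A^{-1}$. Fix $x\in A$, and let $a_i$ be the compression of $N_{A\setminus x}^{-1}$ to the range of $P_{i|x}$. By Lemma \ref{lem:harm}(c), we have $a_i<I$. By the resolvent identity, the compression of $(N_{A\setminus x}-P_{i|x})^{-1}$ to the same range is $a_i(I-a_i)^{-1}$. Together, the $a_i$ have $d$ eigenvalues, with average $m_{A\setminus x}$. Hence $m_{A\setminus x}<1$, and Jensen's inequality gives
\[sm_A-1=\frac1d\sum_{x\in A}\E\Tr(W_xR_A^{-1})\ge\frac1k\sum_{x\in A}\frac{m_{A\setminus x}}{1-m_{A\setminus x}}.\]
Let $m_n$ be the average of $m_A$ over $|A|=n$. By Jensen's inequality again,
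\begin{equation}\label{eq:rec}
m_0=\frac1s,\qquad m_{n-1}<1,\qquad sm_n\ge1+\frac nk\,\frac{m_{n-1}}{1-m_{n-1}}\qquad(1\le n\le g).
\end{equation}
Applying $(1-k^{-1}\partial_s)^n$ to the product $s\cdot s^{k-1}$ gives $kp_n=sp_n'-(n/k)p_{n-1}'$. So, as long as they are defined, the numbers $c_n=p_n'(s)/(kp_n(s))$ satisfy the recursion in Eq.~\eqref{eq:rec} with equality, and $c_0=1/s$. Also $p_{n+1}(s)=(1-c_n)p_n(s)$. By induction, $c_n\le m_n<1$ and $p_{n+1}(s)>0$ for all $n<g$. Thus $p_g$ has no zero above $\Lambda(P)$.
\end{proof}

\subsection{Three measurements}
\begin{theorem}\label{th:triples}
We have $\chi(3,k)\ge\lambda_{3,k}/3$. Equality holds if a real Hadamard matrix of order $k$ exists.
\end{theorem}
\begin{proof}
When such a matrix exists, a triple with $\eta=\lambda_{3,k}/3$ is given in \cite[Theorem 7 and Eq.~(19)]{DF26}. For the lower bound we may assume that the measurements are PVMs. Indeed, they have a common Naimark dilation, and compression does not decrease $\eta$. Then the $Q_x$ are projections. Put $S=Q_1+Q_2$.

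Let $h$ be a real polynomial of degree at most $3$, with cubic coefficient $h_3$. Expanding the powers of $S$ gives
\begin{equation}\label{eq:cubic}
\E[h(S)\mid f(1)]=u_hI+v_hQ_1+h_3\,\E\big[(Q_2-I/k)Q_1(Q_2-I/k)\mid f(1)\big],
\end{equation}
where $u_h$ and $v_h$ depend only on $h$ and $k$. It follows that $\E h(S)$ is a scalar depending only on $h$ and $k$. We can evaluate these constants on examples. Taking $Q_1=0$ gives $u_h=(1-1/k)h(0)+h(1)/k$. For two mutually unbiased bases of $\C^k$, the eigenvalues of $S$ are the zeros $s_1,\ldots,s_k$ of $p_2$, namely $1\pm k^{-1/2}$ and $k-2$ zeros. In that case the last term of Eq.~\eqref{eq:cubic} has zero trace against $Q_1$. Hence, in general,
\begin{equation}\label{eq:cubic2}
\E h(S)=\frac1k\sum_ih(s_i)\,I,\qquad u_h+v_h=\frac12\sum_is_ih(s_i).
\end{equation}

Write $\lambda=\lambda_{3,k}$. Since $p_3=p_2-p_2'/k$, we have $\lambda>1+k^{-1/2}$ and $\sum_i(\lambda-s_i)^{-1}=k$. Let $\pi$ be the cubic polynomial that vanishes at $0$ and $1\pm k^{-1/2}$ and has $\pi(\lambda)=1$. Define
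\[\ell(s)=\frac{1-\frac12(3-s/\lambda)\pi(s)}{\lambda-s},\qquad j(s)=\frac{1-(3-s/\lambda)\pi(s)+\lambda\pi(s)^2/s}{(\lambda-s)^2}.\]
The first numerator vanishes at $\lambda$, and the second has a double zero there. So $\ell$ and $j$ are cubic polynomials, and $j$ has a positive leading coefficient. We have $\ell(s_i)=(\lambda-s_i)^{-1}$ and $j(s_i)=(\lambda-s_i)^{-2}$. Moreover,
\[(\lambda-s)^2\big(j(s)-\ell(s)^2\big)=\pi(s)^2\Big(\frac\lambda s-\frac{(3-s/\lambda)^2}4\Big).\]
Since $t(3-t)^2\le4$ on $[0,4]$, this shows that $j\ge\ell^2$ on $[0,2]$.

Put $\alpha=k^{-1}\sum_ij(s_i)$ and $\beta=(2k)^{-1}\sum_is_ij(s_i)$, so that $\lambda\alpha=1+2\beta$. Eqs.~\eqref{eq:cubic} and \eqref{eq:cubic2}, with $u_j\ge0$, give $\E\ell(S)=I$, $\E j(S)=\alpha I$, and $\E[j(S)\mid f(x)]\ge k\beta Q_x$ for $x=1,2$. For any witness, parts (c) and (a) of Lemma \ref{lem:harm} now yield
\[q_3\le\mu_{\{1,2\}}\le\E\Tr\big(R_{\{1,2\}}\ell(S)^2\big)\le\E\Tr\big(R_{\{1,2\}}j(S)\big)\le\alpha z-\beta(q_1+q_2).\]
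Summing over the cyclic permutations of the measurements gives $\lambda(q_1+q_2+q_3)\le3z$.
\end{proof}

\subsection{Comparison to previous work}
For rank-one PVMs, Theorem \ref{th:laguerre} is \cite[Theorem 9]{DF26}, an instance of the interlacing method of \cite{MSS15}. For arbitrary rank, it was proved in \cite{DF26} when $g\le3$ or $k=2$, and left open otherwise. Theorem \ref{th:triples} proves the assertion about triples in \cite[Conjecture 10]{DF26}.

\section{A universal bound on the incompatibility of measurements}\label{sec:main}

\begin{theorem}\label{th:main}
For every $\epsilon>0$ there is $n_0$ such that the following holds for all $g,k\ge n_0$ and all $d$. If $E$ is a set of $g$ POVMs on $\C^d$ with $\sum_i\|E_{i|x}\|_\infty\le k$ for every $x$, then
\[\eta(E)\ge\frac1g+\frac1k+\frac{2-\epsilon}{\sqrt{gk}}.\]
The hypothesis holds if each POVM has at most $k$ outcomes, and also if $d\le k$.
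\end{theorem}

Throughout this section we fix a witness, normalized so that $\sum_xq_x=g$, and we put $y=g/k$. About the measurements we use only Eq.~\eqref{eq:Q}. The theorem follows from two estimates.

\begin{proposition}\label{prop:few}
There is an absolute constant $C$ such that, for $3\le g\le k$,
\[z\ge1+2\sqrt y\,\big(1-Cg^{-1/2}-Ck^{-1/4}\log k\big).\]
\end{proposition}

\begin{proposition}\label{prop:many}
For all $y_0,\epsilon>0$ there is $k_0$ such that, for $k\ge k_0$ and $y\ge y_0$,
\[z\ge y+(1-\epsilon)(1+2\sqrt y).\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $0<\epsilon<1$. If $y\le\epsilon^2$, then $y\le\epsilon\sqrt y$, and we use Proposition \ref{prop:few}. Otherwise $\epsilon^2(1+2\sqrt y)\le3\epsilon\sqrt y$, and we use Proposition \ref{prop:many} with both parameters equal to $\epsilon^2$. In either case $z\ge1+y+(2-3\epsilon)\sqrt y$ once $g$ and $k$ are large. Divide by $g$ and apply Lemma \ref{lem:dual}.
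\end{proof}

\subsection{Few measurements: proof of Proposition \ref{prop:few}}
Fix $A\subseteq[g]$, and put $N=N_A$ and $M=N^{-1}$. The map
\[\mathcal T(Y)=2\int_0^\infty e^{-sM}Ye^{-sM}\,ds\]
is positive and self-adjoint, with $\mathcal T(M)=I$ and $\mathcal T(I)=N$. Integrating Lemma \ref{lem:harm}(b) with $X=e^{-sM}$ gives $\E\Tr(R_A\mathcal T(R_A^{-1}))\ge\mu_A$. By Lemma \ref{lem:harm}(c), therefore,
\begin{equation}\label{eq:few1}
z\ge\mu_A+\sum_{x\in A}\E\Tr\big(\mathcal T(W_x)(N_{A\setminus x}-W_x)^{-1}\big).
\end{equation}

Fix $x\in A$. Write $N'=N_{A\setminus x}=N+D$ with $D\ge0$, and put $\delta=\Tr D$. Split $w=W_x^{1/2}$ as $w=u+v$, where $u=NN'^{-1}w$ and $v=DN'^{-1}w$. Since $ww^*\le N'$, we have $uu^*\le N$ and $vv^*\le D$. The matrices $U_s=Q_xMe^{-sM}u$ thus satisfy $2\int_0^\infty U_sU_s^*\,ds\le Q_x^2\le Q_x$, so that
\[2\int_0^\infty\E\Tr\big(U_s^*(N'-W_x)U_s\big)\,ds\le\frac{\mu_{A\setminus x}-q_x}k.\]
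Apply the Cauchy--Schwarz inequality to $(N'-W_x)^{1/2}U_s$ and $(N'-W_x)^{-1/2}e^{-sM}w$. With $\mathcal S(Y)=\mathcal T(Y)M$, Eq.~\eqref{eq:few1} becomes
\begin{equation}\label{eq:few2}
z\ge\mu_A+\frac1k\sum_{x\in A}\frac{F_{A,x}^2}{\mu_{A\setminus x}-q_x},\qquad F_{A,x}=k\re\E\Tr\big(Q_x\mathcal S(wu^*)\big).
\end{equation}

We claim that
\begin{equation}\label{eq:few3}
F_{A,x}\ge q_x-\big(3+\tfrac12\log k\big)\sqrt{z\delta}.
\end{equation}
If random matrices $a,b$ satisfy $aa^*\le Y_1$ and $bb^*\le Y_2$ for deterministic $Y_1,Y_2$, then the Cauchy--Schwarz inequality and Eq.~\eqref{eq:Q} give
\begin{equation}\label{eq:cs}
k\,|\E\Tr(Q_xab^*)|\le\sqrt{\Tr Y_1\,\Tr Y_2}.
\end{equation}
In an eigenbasis of $N$, with eigenvalues $n_j$, let $\mathcal S_t$ multiply the $(j,l)$ entry of a matrix by $2n_j/(n_j+tn_l)$. Then $\mathcal S=\mathcal S_1$, and $\mathcal S(Y)+\mathcal S(Y)^*=2Y$ for Hermitian $Y$. Since $uu^*\ge ww^*-wv^*-vw^*$, the part $uu^*$ of $wu^*$ contributes at least $q_x-2\sqrt{z\delta}$ to $F_{A,x}$.

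For the part $vu^*$, use the Fourier representation
\[-t\,\partial_t\frac{2n_j}{n_j+tn_l}=\frac12\operatorname{sech}^2\Big(\frac12\log\frac{n_j}{tn_l}\Big)=\int_{\mathbb R}\Big(\frac{n_j}{tn_l}\Big)^{i\theta}\frac{\theta\,d\theta}{\sinh\pi\theta}.\]
The measure here has mass $1/2$. Apply Eq.~\eqref{eq:cs} with $a=N^{i\theta}v$ and $b=N^{i\theta}u$, and integrate over $\theta$ and over $t\in[1,k]$. We get
\[k\,\big|\E\Tr\big(Q_x(\mathcal S_1-\mathcal S_k)(vu^*)\big)\big|\le\tfrac12\log k\,\sqrt{z\delta}.\]
Finally, $2n_j/(n_j+kn_l)\le\sqrt{n_j/(kn_l)}$ and $\|N^{-1/2}u\|_\infty\le1$. Hence
\[k\,\big|\E\Tr\big(Q_x\mathcal S_k(vu^*)\big)\big|\le\sqrt k\;\E\big[\|Q_xN^{1/2}\|_2\,\|vu^*N^{-1/2}\|_2\big]\le\sqrt{z\delta}.\]
This proves Eq.~\eqref{eq:few3}.

Let $\bar\mu_n$ be the average of $\mu_A$ over $|A|=n$, and let $\delta_n=\bar\mu_{n-1}-\bar\mu_n\ge0$. Let $\bar F_n$ be the average of $F_{A,x}$ over $|A|=n$ and $x\in A$. The average of $q_x$ is $1$. So Eq.~\eqref{eq:few2} and the convexity of $(a,b)\mapsto a^2/b$ give
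\begin{equation}\label{eq:few4}
z\ge\bar\mu_n+\frac nk\,\frac{\bar F_n^2}{\bar\mu_{n-1}-1}\ge1-\delta_n+2\sqrt{n/k}\;\bar F_n.
\end{equation}
We may assume that $z\le1+2\sqrt y\le3$. By Lemma \ref{lem:harm}(c), we have $1<\bar\mu_n\le z$ for $n<g$. Hence some $n$ with $g-\lceil\sqrt g\rceil\le n<g$ has $\delta_n\le2\sqrt{y/g}=2k^{-1/2}$. For this $n$, Eq.~\eqref{eq:few3} gives $\bar F_n\ge1-O(k^{-1/4}\log k)$, and Eq.~\eqref{eq:few4} proves the proposition. \qed

\subsection{General facts: second moments of a witness}
For large $y$ we must keep the term $y$ exactly, since the correction we are looking for is only of order $\sqrt y$. Write $R=R_{[g]}$, $\bar R=\E R$ and $\bar W_x=\E W_x$. Put
\[r=\Tr\bar R,\qquad\omega=\sum_x\E\Tr\big(W_x(I-Q_x)\big)\ge0.\]
Then $\sum_x\Tr\bar W_x=y+\omega$ and $z=y+\omega+r$. For deterministic matrices $T=(T_x)$, let $\Xi(T)=\sum_x\Tr(\bar W_xT_x)$.

\begin{lemma}\label{lem:second}
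If each matrix $Y_x$ is a function of $f(x)$, then
\begin{equation}\label{eq:sec1}
\Big|\sum_x\E\Tr\big(W_x(Y_x-\E Y_x)\big)\Big|^2\le r\sum_x\Tr\big((\bar R+\bar W_x)\,\E[Y_x^*Y_x]\big).
\end{equation}
If the matrices $0\le T_x\le I$ are deterministic, then
\begin{equation}\label{eq:sec2}
(1-3k^{-1/2})\,\Xi(T)\le\omega+k^{-1/2}\Big(r+\sum_x\Tr(\bar RT_x^2)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Centering $Y_x$ decreases $\E[Y_x^*Y_x]$, so assume that $\E Y_x=0$. Put $Y=\sum_xY_x$. The left side of Eq.~\eqref{eq:sec1} is $|\E\Tr(RY)|^2$, which is at most $r\,\E\Tr(RY^*Y)$ because $R>0$. Each summand of $R$ depends on at most one coordinate of $f$. So the terms $Y_x^*Y_{x'}$ with $x\ne x'$ contribute zero. For the other terms, use $\E[R\mid f(x)]=\bar R+\bar W_x-W_x\le\bar R+\bar W_x$.

Next, for $0\le Q,T\le I$ we have
\[T=(I-Q)T(I-Q)+QT+TQ-QTQ\le I-Q+QT+TQ.\]
Apply Eq.~\eqref{eq:sec1} to $Y_x=Q_xT_x$, for which $\E Y_x=T_x/k$ and $\E[Y_x^*Y_x]\le T_x^2/k$. This gives
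\[\Xi(T)\le\omega+\frac2k\,\Xi(T)+\frac2{\sqrt k}\sqrt{r\Big(\Xi(T)+\sum\nolimits_x\Tr(\bar RT_x^2)\Big)}.\]
Eq.~\eqref{eq:sec2} follows from $2\sqrt{ab}\le a+b$.
\end{proof}

\subsection{Many measurements: proof of Proposition \ref{prop:many}}
Fix a small $\delta\in(0,1/2)$ and put $L=\delta^{-2}$. Constants in $O(\cdot)$ depend only on $y_0$. The letter $K$ denotes constants that depend only on $y_0$ and $\delta$, and may change from line to line. We take $k$ large in terms of $y_0$ and $\delta$. It suffices to prove that
\begin{equation}\label{eq:goal}
r+\omega\ge(1-O(\delta))(1+2\sqrt y).
\end{equation}
We may assume that $r+\omega\le1+2\sqrt y$. Replace $Z$ by $Z+\delta\bar R$, which multiplies $r$ by $1+\delta$ and leaves $\omega$ unchanged. After this replacement,
\[R\ge\tfrac\delta2\bar R,\qquad r+\omega=O(\sqrt y),\qquad\sum_x\Tr\bar W_x=O(y).\]

\subsubsection*{Step 1: separating the scales of $\bar R$}
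We cut the spectrum at random, in the spirit of \cite{Con76}. Let $\theta$ be uniform in $[0,L)$. For $a\in\mathbb Z$, let $\Pi_a$ be the spectral projection of $\bar R$ on $[e^{\theta+aL},e^{\theta+(a+1)L})$. We call the ranges of the $\Pi_a$ \emph{blocks}. Put
\[\mathcal E(Y)=\sum_a\Pi_aY\Pi_a,\qquad U_x=\sum_{a>b}\Pi_aQ_x\Pi_b,\qquad C_x=k\,\E[U_x^*U_x],\]
where $\E$ still averages over $f$ only. Two eigenvalues $r_j>r_l$ of $\bar R$ lie in different blocks with probability at most $\log(r_j/r_l)/L\le r_j/(Lr_l)$. So the average over $\theta$ of $\Tr(\bar RU_x^*U_x)$ is at most $\Tr(\bar RQ_x^2)/L$. We can therefore fix $\theta$ with $\sum_x\Tr(\bar RC_x)\le gr/L$.

The matrix $D_x=Q_x-\mathcal E(Q_x)=U_x+U_x^*$ satisfies $k\,\E D_x^2\le4I$. Let $\Theta_x$ be the spectral projection of $C_x$ on $[0,1]$, and put
\[Y_x=\Theta_xU_x\Theta_x+\tfrac12(I+\Theta_x)D_x(I-\Theta_x).\]
Then $Y_x+Y_x^*=D_x$ and $\E Y_x=0$. Also
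\[k\,\E[Y_x^*Y_x]\le2\Theta_xC_x\Theta_x+8(I-\Theta_x),\]
and the right side is at most $8C_x$ and at most $8I$. By Eq.~\eqref{eq:sec1},
\[\Big|k\sum_x\E\Tr(W_xD_x)\Big|^2\le32kr\Big(\frac{gr}L+y+\omega\Big)=O\Big(\delta^2g^2+\frac{g^2}{\sqrt{gk}}\Big).\]
Thus the block-diagonal matrices $W_x'=\mathcal E(W_x)$ satisfy
\begin{equation}\label{eq:pinched}
\frac1y\sum_x\E\Tr(W_x'Q_x)\ge1-O(\delta).
\end{equation}

Together with $\mathcal E(Z)$, they form a witness. Put
\[R'=\mathcal E(R),\qquad G=R'^{-1},\qquad N=H(R'),\qquad N_x=H(R'+W_x').\]
We have $\E R'=\bar R$ and $R'\ge\frac\delta2\bar R$. The matrix $\rho=\sum_ae^{\theta+aL}\Pi_a$ is scalar on each block, and
\begin{equation}\label{eq:compare}
\rho\le\bar R\le K\rho,\qquad K^{-1}\rho\le N\le K\rho,\qquad G\le K\rho^{-1}.
\end{equation}

\subsubsection*{Step 2: removing one measurement}
Let $\phi(t)=t/(1+t)$ and $\Gamma_x=N^{-1/2}(N_x-N)N^{-1/2}\ge0$. We claim that
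\begin{equation}\label{eq:cavity}
\sum_x\Tr(N_x-N)\le Ky,\qquad\sum_x\Tr\big(\rho\,\phi(\Gamma_x)^2\big)\le K\sqrt y.
\end{equation}
Lemma \ref{lem:harm}(a) with $Y=GN$ gives $N_x\le N+\E[NGW_x'GN]$. By Eq.~\eqref{eq:compare}, applied on each block, $\|GN\|_\infty\le K$. This proves the first bound.

For the second, write
\[\phi(\Gamma_x)=N^{1/2}(N^{-1}-N_x^{-1})N^{1/2}=\E\big[N^{1/2}G^{1/2}\,\phi(G^{1/2}W_x'G^{1/2})\,G^{1/2}N^{1/2}\big].\]
On each block, the ordered eigenvalues of $G^{1/2}W_x'G^{1/2}$ are at most $K$ times those of $\rho^{-1}W_x'$. Also $\phi(Kt)\le K\phi(t)$ for $K\ge1$. Put $T_x=\phi(\rho^{-1}W_x')$. By Jensen's inequality on each block, the second sum in Eq.~\eqref{eq:cavity} is at most $KV$, where
\[V=\sum_x\E\Tr(\bar RT_x^2).\]
The matrix $T_x$ is a block-diagonal function of $f(x)$, with $0\le T_x\le I$ and $\rho T_x\le W_x'$. Put $\xi=\Xi(\E T)$. By Eq.~\eqref{eq:sec1},
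\[V\le K\sum_x\E\Tr(W_xT_x)\le K\big(\xi+\sqrt{r(V+\xi)}\big),\]
and hence $V\le K(\xi+r)$. Since $(\E T_x)^2\le\E T_x^2$, Eq.~\eqref{eq:sec2} gives $\xi\le2\omega+2k^{-1/2}(r+V)$ for $k\ge36$. For large $k$, these two bounds imply $V\le K(r+\omega)\le K\sqrt y$. This proves Eq.~\eqref{eq:cavity}.

\subsubsection*{Step 3: making the harmonic means commute}
Let $X=N^{1/2}$. Round each eigenvalue of $X$ down to an integer power of $1-\delta$, and call the result $\hat X$. Then $(1-\delta)X\le\hat X\le X$. By Eq.~\eqref{eq:compare}, there is $n\le K$ such that $\hat X$ has at most $n$ distinct eigenvalues on each block. Let $\mathcal F$ be the pinching onto the joint eigenspaces of $\rho$ and $\hat X$. The pinching inequality \cite{Hay02} says that $Y\le n\mathcal F(Y)$ for block-diagonal $Y\ge0$. So the matrix
\[\tilde N_x=N+n\mathcal F(N_x-N)=X\big(I+n\mathcal F(\Gamma_x)\big)X\]
dominates $N_x$ and commutes with $\hat X$. Put
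\[\Delta_x=\hat X(N^{-1}-\tilde N_x^{-1})\hat X=\hat XX^{-1}\,\phi\big(n\mathcal F(\Gamma_x)\big)\,X^{-1}\hat X.\]
This matrix is deterministic and block-diagonal, and $0\le\Delta_x\le I$. On each block, $\mathcal F(\Gamma_x)$ is a direct sum of at most $n$ compressions of $\Gamma_x$. Cauchy interlacing then gives $\|\Delta_x\|_2^2\le n^3\|\phi(\Gamma_x)\|_2^2$ on that block. By Eq.~\eqref{eq:cavity}, we get $\sum_x\Tr(\bar R\Delta_x^2)\le K\sqrt y$. By Eq.~\eqref{eq:sec2},
\begin{equation}\label{eq:loss}
\Xi(\Delta)\le\omega+K\sqrt{y/k}.
\end{equation}

\subsubsection*{Step 4: the resolvent inequality}
Put $B_x=\tilde N_x^{-1/2}W_x'\tilde N_x^{-1/2}$. By Lemma \ref{lem:harm}(c), we have $0\le B_x<I$ and
\[\E[G\mid f(x)]\ge(\tilde N_x-W_x')^{-1}=\tilde N_x^{-1}+\tilde N_x^{-1/2}B_x(I-B_x)^{-1}\tilde N_x^{-1/2}.\]
Insert this into $\E\Tr(R'\hat XG\hat X)\ge\Tr\hat X^2$, which is Lemma \ref{lem:harm}(b). We have $R'=\bar R+\sum_x(\E W_x'-W_x')$ and $\hat XN^{-1}\hat X\le I$, and $\hat X$ commutes with $\tilde N_x$. We obtain
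\begin{equation}\label{eq:master}
r+\Xi(\Delta)\ge\Tr\hat X^2+\sum_x\E\Tr\big(B_x\hat XB_x(I-B_x)^{-1}\hat X\big).
\end{equation}
Let $\psi(t)=t/\sqrt{1-t}$, which is nonnegative and convex on $[0,1)$. In an eigenbasis of $B_x$, with eigenvalues $b_j$, the last trace equals
\[\sum_{j,l}|\hat X_{jl}|^2\,\frac{b_jb_l}2\Big(\frac1{1-b_j}+\frac1{1-b_l}\Big)\ge\Tr\big[(\psi(B_x)\hat X)^2\big]\ge(1-\delta)^2\Tr\big[(\psi(B_x)X)^2\big].\]
Put $\mu=\Tr N$, $\sigma_x=XQ_xX$ and $b=y^{-1}\sum_x\E\Tr(\sigma_xB_x)$. We have $\sum_x\E\Tr\sigma_x=y\mu$, so $b<\mu$. We also have $\Tr[(Q_xX)^2]\le\Tr\sigma_x$. The Cauchy--Schwarz inequality for the form $(Y,Y')\mapsto\Tr(YXY'X)$, followed by Jensen's inequality, gives
\[\sum_x\E\Tr\big[(\psi(B_x)X)^2\big]\ge\frac1{y\mu}\Big(\sum_x\E\Tr\big(\sigma_x\psi(B_x)\big)\Big)^2\ge y\mu\,\psi(b/\mu)^2=\frac{yb^2}{\mu-b}.\]
Thus Eq.~\eqref{eq:master} yields
\begin{equation}\label{eq:edge}
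r+\Xi(\Delta)\ge(1-\delta)^2\Big(\mu+\frac{yb^2}{\mu-b}\Big)\ge(1-\delta)^2\,b\,(1+2\sqrt y).
\end{equation}

It remains to bound $b$ from below. The matrix $c_x=\tilde N_x^{-1/2}W_x'^{1/2}$ is a contraction, and
\[\Tr(\sigma_xB_x)=\|Q_x^{1/2}Xc_x\|_2^2,\qquad\Tr(W_x'Q_x)=\|Q_x^{1/2}\tilde N_x^{1/2}c_x\|_2^2.\]
Since $\tilde N_x^{1/2}\ge X\ge0$, we have
\[k\,\E\|Q_x^{1/2}(\tilde N_x^{1/2}-X)c_x\|_2^2\le\|\tilde N_x^{1/2}-X\|_2^2\le\Tr(\tilde N_x-N)=n\Tr(N_x-N).\]
The triangle inequality and Eqs.~\eqref{eq:pinched} and \eqref{eq:cavity} give $\sqrt b\ge1-O(\delta)-Kk^{-1/2}$. For large $k$, Eqs.~\eqref{eq:loss} and \eqref{eq:edge} now imply Eq.~\eqref{eq:goal}. \qed

\subsection{Comparison to previous work}
Eq.~\eqref{eq:des} and its fixed-dimension version \cite[Eq.~(41)]{Des26} come from a joint measurement that is a cubic polynomial in $\sum_xQ_x$. From degree four on, the normalization of such a polynomial involves terms like $\E[Q_1Q_2Q_1Q_2]$, which depend on the measurements. Working with the resolvent of the witness avoids these terms. Theorem \ref{th:main} improves both bounds for all large $g$ and $k$.

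\section{Incompatibility of random projective measurements}\label{sec:random}

Let $k\ge2$ divide $d$, and fix a PVM $(\Pi_i)_{i\in[k]}$ on $\C^d$ with effects of rank $d/k$. Let $P_{i|x}=U_x\Pi_iU_x^*$, where $U_1,\ldots,U_g$ are independent Haar unitaries. As in \cite{BLN25}, we use the colinear witness and a union bound. A comparison with Gaussian matrices keeps the constants sharp.

\begin{theorem}\label{th:haar}
With probability at least $1-2k^{-g}$,
\[\eta(P)\le\frac{\Lambda(P)}g\le\left(\frac1{\sqrt g}+\frac1{\sqrt k}+\sqrt{\frac{2\log k}d}\right)^2.\]
\end{theorem}
\begin{proof}
Let $\Gamma$ be a $d\times(gd/k)$ matrix with independent centered complex Gaussian entries of variance $1/d$. It is known that $\E\|\Gamma\|_\infty\le a:=1+\sqrt{g/k}$ (see \cite[Section 6.2]{AS17}). By Gaussian concentration, $\E e^{s\|\Gamma\|_\infty}\le e^{sa+s^2/(4d)}$ for $s>0$.

Split $\Gamma$ into $g$ blocks of width $d/k$, with polar decompositions $\Gamma_x=V_x|\Gamma_x|$. The $V_x$ are independent Haar isometries, independent of the $|\Gamma_x|$, and $\E|\Gamma_x|^2=I$. So, for fixed $f$, the matrix $S_f=\sum_xP_{f(x)|x}$ has the law of
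\[\sum_xV_xV_x^*=\E[\Gamma\Gamma^*\mid V_1,\ldots,V_g].\]
The function $u\mapsto\cosh(s\sqrt u)$ is convex and increasing on $[0,\infty)$. By Jensen's inequality, $\E\cosh(s\|S_f\|_\infty^{1/2})\le e^{sa+s^2/(4d)}$. Taking $s=2dt$ gives $\P(\|S_f\|_\infty^{1/2}>a+t)\le2e^{-dt^2}$. Choose $t^2=2g\log k/d$, sum over the $k^g$ functions $f$, and use Eq.~\eqref{eq:colinear}.
\end{proof}

\begin{corollary}\label{cor:sharp}
As $\min(g,k)\to\infty$, we have $\chi(g,k)=1/g+1/k+(2+o(1))/\sqrt{gk}$. If also $d/((g+k)\log k)\to\infty$, then $\eta(P)$ has the same expansion with probability at least $1-2k^{-g}$.
\end{corollary}
\begin{proof}
Under the condition on $d$, the terms involving $d$ in Theorem \ref{th:haar} are $o(1/\sqrt{gk})$. Combine this with Theorem \ref{th:main} and $\chi(g,k)\le\eta(P)$.
\end{proof}

\section{Incompatibility under white noise}\label{sec:white}

\subsection{The minimal compatibility degree}
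\begin{theorem}\label{th:white}
There are absolute constants $c,C>0$ such that, for all $d$, $g$ and $2\le k\le e^{cd}$,
\[c\,\vartheta\le\tau(d,g,(k,\ldots,k))\le C\vartheta,\qquad\text{where }\vartheta=\frac1g+\frac1{\sqrt{gk}}+\frac1k\sqrt{\frac{\log k}d}.\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} By \cite[Eq.~(20)]{Des26}, every $E$ satisfies
\[\tau(E)\ge\frac{k-2+\sqrt{k^2+4(g-1)(k-1)}}{2g(k-1)}\ge\max\Big(\frac1g,\frac1{\sqrt{gk}}\Big).\]
For the third term, let $\gamma$ be a standard complex Gaussian vector in $\C^d$. Let $\mathcal K$ be the set of POVMs $(\E[p_i(\gamma)\gamma\gamma^*])_{i\in[k]}$, where $p(\gamma)$ is a measurable probability vector. This set is compact and convex, and any $g$ of its members are compatible. Let $(E_i)$ be a POVM. By separation, $(tE_i+(1-t)I/k)_i$ lies in $\mathcal K$ provided that
\[t\sum_i\Tr(W_iE_i)\le h:=\E\max_i\xi_i,\qquad\xi_i=\gamma^*W_i\gamma,\]
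for all Hermitian $W_i$ with $\sum_iW_i=0$. Let $s_i$ be the Hilbert--Schmidt norm of the positive part of $W_i$. The left side is at most $t\sqrt d\,(\sum_is_i^2)^{1/2}$. Since $\sum_i\xi_i=0$, we have $\E\xi_i^+\le h$ for each $i$, and $\sum_i\E|\xi_i|\le2kh$.

We claim that, for an absolute constant $C_0$ and all $u\ge1$,
\begin{equation}\label{eq:tail}
\E|\xi_i|<us_i\quad\Longrightarrow\quad\P(\xi_i\ge s_i)\ge e^{-C_0u^2}.
\end{equation}
Write $\xi_i=\sum_jw_je_j$, where the $w_j$ are the eigenvalues of $W_i$ and the $e_j$ are independent standard exponentials. Multiply $e_j$ by $1+a_j$, with $a_j=34uw_j^+/s_i$. The new law has relative entropy $\sum_j(a_j-\log(1+a_j))\le(34u)^2/2$ with respect to the old one. This change adds $(34u/s_i)\sum_j(w_j^+)^2e_j$ to $\xi_i$. By the Paley--Zygmund inequality, the added term is at least $17us_i$ with probability at least $1/8$. By Markov's inequality, $\xi_i<-16us_i$ with probability at most $1/16$. So the event $\xi_i\ge s_i$ has probability at least $1/16$ under the new law. Data processing gives $\frac1{16}\log(1/\P(\xi_i\ge s_i))\le(34u)^2/2+\log2$, which proves Eq.~\eqref{eq:tail}.

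Each $i$ therefore satisfies $s_i\le\E|\xi_i|/u$ or $s_i\le e^{C_0u^2}h$. With $u^2=\max(1,\log k/(4C_0))$, we get
\[\Big(\sum_is_i^2\Big)^{1/2}\le\Big(\frac{2k}u+\sqrt k\,e^{C_0u^2}\Big)h=O\Big(\frac{kh}{\sqrt{\log k}}\Big).\]
So $t=ck^{-1}\sqrt{\log k/d}$ is admissible for small $c$.

\emph{Upper bound.} The minimal compatibility degree does not increase with $d$, so we may take $d$ even. Let $A_1,\ldots,A_g$ be independent Haar conjugates of a traceless Hermitian unitary. For a fixed unit vector $\varphi$, \cite[Proposition 4.3]{BLN25} gives $\P(\sum_{x\le m}\varphi^*A_x\varphi>s\sqrt m)\le e^{-ds^2/24}$. Let $v\in\{0,\pm1\}^g$ have $m$ nonzero entries. A $1/4$-net argument gives
\[\P\Big(\Big\|\sum_xv_xA_x\Big\|_\infty>s\sqrt m\Big)\le2\cdot144^de^{-ds^2/96}.\]
There are at most $(2eg/m)^m$ such $v$. By a union bound, for an absolute constant $C_1$, some choice of the $A_x$ satisfies, for all $m$ and $v$,
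\[\Big\|\sum_xv_xA_x\Big\|_\infty\le\Phi(m):=C_1\Big(\sqrt m+m\sqrt{\log(eg/m)/d}\Big).\]
With $\Phi(0)=0$, the function $\Phi$ is concave on $[0,g]$.

Consider the $k$-outcome measurements $((I+A_x)/2,(I-A_x)/2,0,\ldots,0)$. Let $J$ be a joint measurement for their noisy versions with parameter $t$. Put $v_x(f)=1$ if $f(x)=1$, $v_x(f)=-1$ if $f(x)=2$, and $v_x(f)=0$ otherwise. Then $\sum_fv_x(f)J_f=tA_x$. Under the probabilities $\Tr J_f/d$, the mean number of nonzero entries of $v(f)$ is $gp$, where $p=t+2(1-t)/k\in[2/k,t+2/k]$. Hence
\[t=\frac1{gd}\sum_f\Tr\Big(J_f\sum_xv_x(f)A_x\Big)\le\frac{\Phi(gp)}g\le C_1\sqrt{\frac{t+2/k}g}+C_1\Big(t+\frac2k\Big)\sqrt{\frac{\log(ek/2)}d}.\]
If $c$ is small, then $C_1\sqrt{\log(ek/2)/d}\le1/2$. Solving for $t$ gives $t\le C\vartheta$.
\end{proof}

\subsection{Comparison to previous work}
For $k=2$, the order in Theorem \ref{th:white} follows from \cite{BN18,BN22,BLN25}. For general $k$, the dimension-dependent lower bound from cloning \cite{BN20} has $1/(kd)$ in place of our third term. Padding with zero effects was used for pairs of measurements in \cite{DFK19,BEK25}.

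Theorem \ref{th:white} also corrects one statement of \cite{BLN25}. Eq.~(4) there asserts that $\tau(d,g,(d,\ldots,d))$ is of order $1/d$, up to logarithms, for all $g\ge2d$. The lower bound used for this applies only to basis measurements. Over all POVMs, the order is $\sqrt{\log d}/d^{3/2}$ once $g\ge d^2$. The results of \cite{BLN25} on random bases are not affected.

\section{Conclusion and outlook}\label{sec:outlook}

With many measurements and many outcomes, no construction is asymptotically more incompatible, for the generalized robustness, than Haar-random projective measurements in large dimension. Several questions remain open.
\begin{itemize}
\item Does $\chi(g,k)\ge\lambda_{g,k}/g$ hold for all $g$ and $k$, as \cite[Conjecture 10]{DF26} would imply? We have proved this for $g=3$, and its analogue for colinear witnesses for all $g$.
\item What is the sharp constant in $\chi(g,k)-1/k$ as $g\to\infty$ with $k\ge3$ fixed? Theorem \ref{th:main} needs both parameters to grow.
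\item Are random measurements still asymptotically optimal among measurements on $\C^d$ when $d$ is comparable to $(g+k)\log k$?
\item What are the sharp constants in Theorem \ref{th:white}?
\end{itemize}

\end{document}
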